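# The reaction term bounds the temperature error of constrained mean field in Ising ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive mean field can be made consistent with its own linear response by adding one Lagrange multiplier, the reaction term, at each spin. We show that for zero-field ferromagnets these multipliers certify the paramagnetic solution. Let $\lambda$ be the largest of them. On any finite graph, every estimated pair correlation equals the exact one after the couplings are multiplied by a factor between $1/(1+\lambda)$ and $1+4.36\sqrt\lambda$. The factor may depend on the pair, but the interval does not, and no high-temperature condition is needed. We deduce that the Curie–Weiss spontaneous magnetization is asymptotically exact on all infinite regular weighted graphs whose random-walk return probabilities tend uniformly to zero. On the same graphs, and on finite ones with asymptotically minimal hitting times, the critical points of the Ising model and of bond percolation converge to their mean-field values. No symmetry, lattice structure or reflection positivity is assumed.

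## I. Introduction

A variational approximation gives two estimates of a covariance, one from its beliefs and one from linear response (LR). Raymond and Ricci-Tersenghi proposed to force their agreement by Lagrange multipliers [1], [2]. For naive mean field (NMF) this gives the adaptive-TAP equations [3], which at zero field are those of the spherical model with one constraint per site [4]. The accuracy of the method was studied in [1] by a weak-coupling expansion and by experiment, and neither controls long-range correlations near a transition. For ferromagnets, unconstrained LR gives upper bounds on correlations at high temperature [5], [6]. The harder task is to show that a predicted correlation is really present.

That task includes proving long-range order. For reflection positive couplings on $\mathbb Z^d$, the infrared bound gives order whenever the spherical model has it [7], and it justifies mean-field theory when the random walk rarely returns [8]. Mean-field asymptotics of the critical point are also known for Kac interactions on lattices [9]. For percolation they are known on high-dimensional and spread-out lattices, on spread-out transitive graphs of polynomial growth, and on the hypercube and other graphs with suitable expansion [10]–[14]. On general graphs, the Gaussian free field and the random walk have been used to prove that a transition exists [15], [16]. The percolation threshold of a transitive graph of superlinear growth is now known to lie within a constant factor of its mean-field value [17].

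In this paper we bound the error of constrained NMF by its own multipliers, on every finite ferromagnet. We measure the error as a change of temperature, which remains meaningful at a critical point. The error vanishes with the multipliers, and this yields the mean-field critical point and magnetization under a single random-walk hypothesis. We treat only non-negative couplings and the diagonal constraint.

### A. Constrained mean field and linear response

Let $V$ be finite, and let $J$ be a symmetric non-negative matrix on $V$ with zero diagonal. Write $\langle\cdot\rangle_J$ for the average over $\sigma\in\{\pm1\}^V$ with weight $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. Non-negative fields can be represented as couplings to one extra spin. Write $\mathbb P_J$ for bond percolation in which each pair $ij$ is open independently with probability $1-e^{-J_{ij}}$.

Products, quotients and powers of vectors are entrywise, as are inequalities between vectors or matrices. The scalar product is $f\cdot g$, the diagonal matrix with diagonal $f$ is $[f]$, and $J_k$ is the $k$th column of $J$.

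At the paramagnetic solution, the constrained NMF equations of [1] read

$$\chi=(I+[\lambda]-J)^{-1}\succ0,\qquad \chi_{ii}=1\quad\forall i. \tag{1}$$

Our $\lambda_i$ has the opposite sign to theirs. We will see that (1) has exactly one solution, and that $\lambda_i=\sum_jJ_{ij}\chi_{ij}\ge0$. Throughout,

$$c=(8/3)^{3/2}<4.36 .$$

**Theorem 1.** *Let $a\in V$, and let $\rho\in(0,1)$ satisfy $\lambda_i/(1+\lambda_i)\le\rho$ for all $i\ne a$. Then for every $b\neq a$,*

$$\langle\sigma_a\sigma_b\rangle_{(1-\rho)J}\;\le\;\chi_{ab}\;\le\;\langle\sigma_a\sigma_b\rangle_{(1+c\sqrt\rho)J}, \tag{2}$$

$$\mathbb P_{(1+6\rho^{1/3})J}(a\leftrightarrow b)\;\ge\;\rho^{1/6}\chi_{ab}. \tag{3}$$

By continuity, $\chi_{ab}$ is the exact correlation at some intermediate temperature. The first inequality in (2) follows quickly from classical results, and the second is the main result. The interval is narrow only for small $\rho$, which forces the largest eigenvalue of $J$ on $V\setminus a$ to be below $1/(1-\rho)$. This regime nevertheless reaches into the ordered phase, as the next two theorems show.

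Call $P$ a *kernel* if it is a symmetric stochastic matrix with zero diagonal. The adjacency matrix of a $d$-regular graph divided by $d$ is an example. On a countably infinite set, let $M_x(\beta)$ be the magnetization at $x$ in the plus state with couplings $\beta P$. Let $M_{\rm CW}(\beta)$ be the largest root of $y=\tanh\beta y$.

**Theorem 2.** *Let $P$ be a kernel on a countably infinite set. Suppose that from every site the walk with transition matrix $P$ returns to its start with probability at most $r<1$.*

*(i) If $\beta<1$ then $M_x(\beta)=0$ for all $x$. If $\rho\in(r,1)$ and $\beta\ge(1+c\sqrt\rho)/(1-\rho)$, then $M_x(\beta)^2\ge(\rho-r)/(1-r)$ for all $x$. Hence*

$$1\le\beta_c\le\frac{1+c\sqrt r}{1-r}.$$

*(ii) The critical value of $\beta$ for an infinite cluster under $\mathbb P_{\beta P}$ lies between $1$ and $(1+6r^{1/3})/(1-r)$.*

*(iii) As $r\to0$, $\sup_{x,\beta}|M_x(\beta)-M_{\rm CW}(\beta)|\to0$, uniformly over all such kernels.*

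**Theorem 3.** *Consider irreducible kernels on $n\to\infty$ sites. Suppose that the mean hitting time of every site, from a uniform starting point, is at most $(1+o(1))n$. Then $n^{-2}\sum_{a,b}\langle\sigma_a\sigma_b\rangle_{\beta P}$ and $n^{-2}\sum_{a,b}\mathbb P_{\beta P}(a\leftrightarrow b)$ tend to zero for each fixed $\beta<1$, and have positive lower limits for each fixed $\beta>1$.*

Theorem 1 is proved by pinning spins one at a time. In the exact model, the effect of pinning a spin is proportional to the linear response to a field on it. We show that the approximation obeys one side of this identity up to a factor $1+c\sqrt\rho$. This requires a bound on the curvature of the approximate magnetization, entry by entry.

### B. Saddle-point equations and reaction terms

Pinning removes sites and creates fields, so we need (1) in a more general form. For $U\subseteq V$, fields $h\ge0$ on $U$ and a vector $q>0$, consider

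$$A=[\Lambda]-J_{UU}\succ0,\qquad G=A^{-1},\qquad m=Gh,\qquad G_{ii}+m_i^2=q_i . \tag{4}$$

These are the stationarity conditions in $\Lambda$ for

$$\Phi=q\cdot\Lambda-\log\det A+h\cdot A^{-1}h .$$

Let $S_{ij}=G_{ij}^2$, which defines a positive definite matrix. The Hessian of $\Phi$ is $S+2[m]G[m]\succ0$. Also $\Phi$ diverges at infinity and on the boundary of $\{A\succ0\}$. So (4) has a unique solution, and it is analytic in $J$, $h$ and $q$. Unless stated otherwise $q=1$, and we write $m(U,h)$ and $\Lambda(U,h)$.

Equation (1) is the case $U=V$, $h=0$. For any $k\in U$, block inversion of the zero-field solution $G^0$ on $U$ shows that, on $U\setminus k$,

$$\Lambda(U\setminus k,J_k)=\Lambda(U,0),\qquad m(U\setminus k,J_k)=G^0_k . \tag{5}$$

In particular $\chi_{ab}=m_b(V\setminus a,J_a)$.

A *Z-matrix* is one with non-positive off-diagonal entries. A Z-matrix $L$ has a non-negative inverse if it is symmetric positive definite, or if $L^Tf>0$ for some $f>0$ [18]. Thus $G\ge0$ and $m\ge0$. Define

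$$D=S^{-1},\qquad B=2[m]D[m],\qquad Q=A+B,\qquad X=Q^{-1}.$$

Let $u$ and $w$ be the derivatives of $m$ and $\Lambda$ when $h$ moves in a direction $s$. Differentiating (4) gives

$$Au+mw=s,\qquad Sw=2mu . \tag{6}$$

Hence $w=2D(mu)$ and $u=Xs$.

**Lemma 1.** *The matrices $D$, $B$ and $Q$ are positive definite Z-matrices. If $s\ge0$, then $w\ge0$ and $0\le u\le Gs$. Consequently $m$ and $\Lambda$ increase with $h$, $G$ decreases with $h$, and $m$ increases with $q$.*

The statement about $D$ is Chen's theorem [19]. We use the argument of Dellacherie, Martínez and San Martín [20], which also gives the sign of $w$.

*Proof.* By continuity we may assume that $h>0$ and that all off-diagonal couplings are positive. Then $G>0$ and $m>0$.

Take any $f>0$ with $Af\ge0$, and put $L=A[f]^{-1}S$. Fix $i\ne j$ and let $x=G_{ij}/f_i$. We have $G_j^2/f\ge2xG_j-x^2f$, with equality in coordinate $i$. Since $A$ is a Z-matrix,

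$$L_{ij}\le2x(AG_j)_i-x^2(Af)_i\le0 .$$

Also $L^Tf=S[f]^{-1}Af>0$. Therefore $L^{-1}=D[f]G\ge0$. Applying this matrix to $Af$ gives

$$Df^2\ge0 . \tag{7}$$

Fix $k$, and let $G'$ and $S'$ be the submatrices of $G$ and $S$ on $U\setminus k$. The inverse of $G'$ is a Schur complement of $A$, hence a positive definite Z-matrix. The restriction $f$ of $G_k$ to $U\setminus k$ satisfies $G'^{-1}f=J_k/\Lambda_k\ge0$. So (7), applied to $G'$, gives $S'^{-1}f^2\ge0$. The off-diagonal part of the $k$th column of $D$ is $-D_{kk}S'^{-1}f^2$. Thus $D$ is a Z-matrix, and so are $B$ and $Q$. In particular $X\ge0$.

Now take $f=m$. Equations (6) become $([m]+L/2)w=s$. This is a Z-matrix whose transpose maps $m$ to a positive vector, so $w\ge0$. It follows that $Gs-u=G(mw)\ge0$, and that the derivative $-G[w]G$ of $G$ is non-positive.

Finally, the minimum of $\Phi$ has derivatives $\Lambda_i$ in $q_i$ and $2m_j$ in $h_j$. Hence $2\,\partial m_j/\partial q_i=\partial\Lambda_i/\partial h_j\ge0$. ∎

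**Lemma 2.** *Let $k\in U\subseteq V$ and $h\ge0$, and let $\Lambda,G,m$ solve (4) on $U$ with $q=1$. Then*

$$\Lambda_kG_{kk}\le1+\lambda_k,\qquad m(U\setminus k,\,h+m_kJ_k)\ge m\ \text{ on }U\setminus k .$$

*Proof.* By (5) and Lemma 1, removing a site lowers the zero-field values of $\Lambda$. So $\Lambda_k(U,0)\le1+\lambda_k$. The quantity $\Lambda_kG_{kk}=1+\sum_jJ_{kj}G_{jk}$ decreases with $h$ and equals $\Lambda_k(U,0)$ at $h=0$. This proves the first claim.

Restrict $\Lambda$ and $m$ to $U\setminus k$. They solve (4) with field $h+m_kJ_k$ and with $q_i=1-G_{ik}^2/G_{kk}\in(0,1]$. Raising $q$ to $1$ increases $m$. ∎

## II. Comparison with the exact model

### A. Curvature of the response

The next bound resembles the self-concordance of the log-determinant [21]. Self-concordance controls third derivatives in norm. Here we need control relative to a single entry $u_b$, which may be exponentially small.

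**Lemma 3.** *Let $s\ge0$, and let a prime denote the derivative along $h+ts$. Then for every $b\in U$,*

$$-u_b'\le c\,\sqrt{s\cdot u}\;u_b .$$

*Proof.* By continuity we may assume positive couplings, $h>0$ and $s>0$. Let $v=Xe_b$ and $z=2D(mv)$. Then $u,v>0$, and $w,z\ge0$ by Lemma 1.

Differentiating (6) gives

$$Au'+2wu+mw'=0,\qquad Sw'=2mu'+2u^2+2\,\mathrm{diag}(G[w]G[w]G).$$

Eliminate $w'$ and take the scalar product with $v$. The result is

$$-u_b'=2\,w\cdot(uv)+z\cdot u^2+\mathrm{Tr}\,(G[w]G[w]G[z]). \tag{8}$$

We bound all three terms by the energy of one vector. Set

$$f=(u^2v)^{1/3},\qquad g=(uv^2)^{1/3},\qquad \alpha^2=f\cdot Af,\qquad\gamma^2=f\cdot Bf,$$

with $\alpha,\gamma\ge0$, and note that $ug=f^2$.

*Two inequalities for $D$.* For $x,y\ge0$,

$$x\cdot Dy\le\sqrt{xy}\cdot D\sqrt{xy}. \tag{9}$$

Indeed the diagonal terms agree, while for $i\ne j$ we have $D_{ij}\le0$ and $x_iy_j+x_jy_i\ge2\sqrt{x_iy_ix_jy_j}$.

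Next, the Frobenius norm of $G^{1/2}[y]G^{1/2}$ is $\sqrt{y\cdot Sy}$ for every real $y$. So $y\cdot f^2\le\alpha^2\sqrt{y\cdot Sy}$. The choice $y=Df^2$ gives

$$f^2\cdot Df^2\le\alpha^4 . \tag{10}$$

Since $w=2D(mu)$ and $z=2D(mv)$, inequalities (9) and (10) imply

$$w\cdot(mg)\le\gamma^2,\quad w\cdot\frac{f^4}{mu}\le2\alpha^4,\quad z\cdot\frac{mf^2}{v}\le\gamma^2,\quad z\cdot\frac{f^4}{mv}\le2\alpha^4 . \tag{11}$$

*The first two terms.* The geometric mean of $mg$ and $f^4/(mu)$ is $uv$. That of $mf^2/v$ and $f^4/(mv)$ is $u^2$. Cauchy–Schwarz with the non-negative weights $w$ and $z$ gives

$$w\cdot(uv)\le\sqrt2\,\gamma\alpha^2,\qquad z\cdot u^2\le\sqrt2\,\gamma\alpha^2 .$$

*The trace.* The matrix $G[z]G$ is positive semidefinite, with diagonal $Sz=2mv$. Put $y=v/g$, so that $uy^2=g$. Then

$$\begin{aligned}
\mathrm{Tr}\,(G[w]G[w]G[z])&\le2\sum_{j,l}w_jw_lG_{jl}\sqrt{m_jv_jm_lv_l}\\
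&\le2\,\big(w\cdot(mg)\big)\Big(\sum_{j,l}w_jw_lS_{jl}\,y_jy_l\Big)^{1/2},
\end{aligned}$$

where the second step is Cauchy–Schwarz. Since $y_jy_l\le(y_j^2+y_l^2)/2$ and $Sw=2mu$, the last sum is at most $2\,w\cdot(mg)$. By (11), the trace is at most $2\sqrt2\,\gamma^3$.

Let $E^2=\alpha^2+\gamma^2=f\cdot Qf$. The three estimates give

$$-u_b'\le\sqrt2\,\gamma\,(3E^2-\gamma^2)\le2\sqrt2\,E^3 . \tag{12}$$

*The energy.* Because $Qv=e_b$, any two vectors $\xi,\zeta$ satisfy

$$(v\xi)\cdot Q(v\zeta)=v_b\xi_b\zeta_b+\sum_{i<j}|Q_{ij}|v_iv_j(\xi_i-\xi_j)(\zeta_i-\zeta_j).$$

Let $p=(u/v)^{1/3}$, so that $g=vp$, $f=vp^2$ and $u=vp^3$. We use an instance of the Stroock–Varopoulos inequality,

$$(p_i^2-p_j^2)^2\le\tfrac43\,(p_i^3-p_j^3)(p_i-p_j),$$

in which the difference of the two sides is $(p_i-p_j)^4/3$. Together with Hölder's inequality it gives

$$E^2\le\tfrac43\,g\cdot Qu=\tfrac43\,s\cdot g\le\tfrac43\,(s\cdot u)^{1/3}(s\cdot v)^{2/3}.$$

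Since $X$ is symmetric, $s\cdot v=u_b$. Substitution in (12) proves the lemma. ∎

### B. Pinning scheme

Fix $a$ and $\rho$ as in Theorem 1. We compare the linear response to a field at $k$ with the effect of replacing spin $k$ by a fixed value $T$.

**Lemma 4.** *Let $b\ne k$ belong to $U\subseteq V\setminus a$, and let $m$ and $X$ correspond to $(U,h)$ with $h\ge0$. If $\theta>0$ and $T\ge m_k+\theta(1-m_k^2)$, then*

$$m_b(U\setminus k,\,h+TJ_k)-m_b\;\ge\;\frac{\theta\,X_{bk}}{1+c\,\theta\sqrt\rho}. \tag{13}$$

*Proof.* Keep $k$ in the system. Let $s$ be the restriction of $J_k$ to $U$, and move the field along $h+ts$ for $0\le t\le t_0=\theta/\Lambda_k$. Symbols without an argument refer to $t=0$.

Put $\eta=\Lambda_kG_{kk}-1$. From $AG=I$ we get $Gs=\Lambda_kG_k-e_k$. Hence $(Gs)_k=\eta$ and $s\cdot Gs=\Lambda_k\eta$. Lemma 1 gives $u(t)\le G(t)s\le Gs$, and Lemma 2 gives $\eta\le\lambda_k$. Therefore

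$$t_0^2\;s\cdot u(t)\le\theta^2G_{kk}\,\frac{\eta}{1+\eta}\le\theta^2\rho .$$

With $x=c\,\theta\sqrt\rho$, Lemma 3 yields $u_b(t)\ge u_b\,e^{-xt/t_0}$. Integrating,

$$m_b(t_0)-m_b\ge t_0u_b\,\frac{1-e^{-x}}{x}\ge\frac{t_0u_b}{1+x}.$$

For $v=Xe_b$, equation (6) and Lemma 1 give $(Av)_k\le0$. Hence $u_b=s\cdot v\ge\Lambda_kv_k$, and so $t_0u_b\ge\theta X_{bk}$.

It remains to remove $k$. We have

$$t_0+m_k(t_0)\le m_k+t_0(1+\eta)=m_k+\theta(1-m_k^2)\le T.$$

By Lemmas 1 and 2, $m_b(U\setminus k,h+TJ_k)\ge m_b(t_0)$. ∎

*Proof of Theorem 1.* We start with the first inequality in (2). Let $y_i=\langle\sigma_a\sigma_i\rangle_{(1-\rho)J}$. Griffiths' mean-field inequality [5] gives $y_i\le(1-\rho)\sum_jJ_{ij}y_j$ for $i\ne a$. Since $(1+\lambda_i)(1-\rho)\le1$, we obtain $Ay\le J_a$ on $V\setminus a$, where $A$ belongs to the solution (5) with $U=V$ and $k=a$. Multiplying by $G\ge0$ gives $y_b\le\chi_{ab}$.

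For the second inequality put $\kappa=1+c\sqrt\rho$. Let $\mu(U,h)$ be the exact magnetization on $U$ with couplings $\kappa J$ and fields $\kappa h$. We claim that

$$\mu(U,h)\ge m(U,h)\qquad\text{for all }U\subseteq V\setminus a,\ h\ge0. \tag{14}$$

By (5), the case $U=V\setminus a$, $h=J_a$ is the required bound.

We use induction on $|U|$ and, for fixed $U$, on the number of non-zero fields. Both sides vanish at $h=0$. Otherwise choose $k$ with $h_k>0$, and raise this field from zero, where (14) holds by induction. Let a dot denote the derivative in $h_k$.

At site $k$ we have $\dot\mu_k=\kappa(1-\mu_k^2)$ and $\dot m_k=X_{kk}\le G_{kk}=1-m_k^2$. So $\mu_k\ge m_k$ throughout.

For $b\ne k$, let $\mu_b^+$ and $m_b^+$ be the values at $(U\setminus k,h+J_k)$. By induction $\mu_b^+\ge m_b^+$. Since $\mu_b^+$ is the exact magnetization conditional on $\sigma_k=1$,

$$\dot\mu_b=\kappa\,\mathrm{Cov}(\sigma_b,\sigma_k)=\kappa(1+\mu_k)(\mu_b^+-\mu_b).$$

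Lemma 4 with $\theta=1/(1+m_k)$ and $T=1$ shows that $m_b^+\ge m_b$ and that

$$\dot m_b\le\kappa(1+m_k)(m_b^+-m_b)\le\kappa(1+\mu_k)(\mu_b^+-m_b).$$

The difference $d=\mu_b-m_b$ therefore satisfies $\dot d\ge-\kappa(1+\mu_k)d$. It stays non-negative, which proves (14).

For (3), take

$$\theta=\tfrac12\rho^{-1/6},\qquad T=\theta+\frac1{4\theta},\qquad\kappa=\frac T\theta\,(1+c\,\theta\sqrt\rho).$$

Then $1\le T\le\rho^{-1/6}$ and $\kappa\le1+6\rho^{1/3}$. Also $T\ge y+\theta(1-y^2)$ for every real $y$.

Let $\pi_b(U,h)$ be the probability that $b$ is joined to an extra vertex, when pairs in $U$ have weights $\kappa J$ and the edges to that vertex have weights $\kappa h$. Put $\psi(U,h)=m(U,Th)/T$. Use the superscript $+$ as before, with $\pi_k^+=\psi_k^+=1$. For every $b\in U$,

$$\dot\pi_b=\kappa(\pi_b^+-\pi_b),\qquad\dot\psi_b\le\kappa(\psi_b^+-\psi_b).$$

The identity follows by conditioning on the edge from $k$ to the extra vertex. For $b\ne k$ the inequality is Lemma 4 at field $Th$. For $b=k$ it follows from $X_{kk}\le1-m_k^2\le(T-m_k)/\theta$. The same induction gives $\pi\ge\psi$. Finally, $\psi_b(V\setminus a,J_a)\ge\chi_{ab}/T$ because $m$ increases with the field. ∎

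### C. Weak reaction limit

To apply Theorem 1 we construct explicit solutions of (1) for slightly weakened couplings. Exact correlations increase with the couplings [22], and so do connection probabilities. Lower bounds therefore pass to the original model.

*Proof of Theorem 2(i) and (ii).* Griffiths' mean-field inequality gives $\sup_xM_x\le\beta\sup_xM_x$. The probabilities of lying in an infinite cluster satisfy the same inequality, by a union bound over the first edge of an infinite self-avoiding path. This settles $\beta<1$.

Fix $\rho\in(r,1)$, and put $\beta_0=1/(1-\rho)$ and $\delta=\sqrt{(\rho-r)/(1-r)}$. For a finite set $\Omega$, let $\Gamma=(I-P_{\Omega\Omega})^{-1}$ be the Green function of the walk killed on leaving $\Omega$. Since $\Gamma_{ii}\le1/(1-r)$,

$$\ell_i:=\big(\delta^2+\Gamma_{ii}/\beta_0\big)^{1/2}\le1 .$$

Merge the complement of $\Omega$ into one site $a$, and define

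$$J_{ij}=\beta_0\ell_i\ell_jP_{ij},\qquad J_{ia}=\beta_0\,\ell_i\,\delta\sum_{j\notin\Omega}P_{ij}.$$

These couplings are at most those induced by $\beta_0P$. For $U=\Omega$ and $h=J_a$, substitution shows that the solution of (4) is

$$\Lambda_i=\beta_0\ell_i^2,\qquad G_{ij}=\frac{\Gamma_{ij}}{\beta_0\ell_i\ell_j},\qquad m_i=\frac{\delta}{\ell_i}.$$

By (5), $1+\lambda_i\le\beta_0$ and $\chi_{ai}\ge\delta$ for all $i\in\Omega$. So Theorem 1 applies with this $\rho$.

At $\beta=(1+c\sqrt\rho)\beta_0$, every magnetization in $\Omega$ with plus boundary condition is therefore at least $\delta$. At $\beta=(1+6\rho^{1/3})\beta_0$, every site is joined to the complement of $\Omega$ with probability at least $\rho^{1/6}\delta$. Let $\Omega$ exhaust the sites, and then let $\rho\downarrow r$ to obtain the bounds on the critical points. ∎

*Proof of Theorem 2(iii).* Fix $1<\beta_1<\beta_2$. By (i) there is $m_0>0$, depending only on $\beta_1$, such that $M_x(\beta)\ge m_0$ for all $x$, all $\beta\ge\beta_1$ and all sufficiently small $r$. We first show that

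$$\int_{\beta_1}^{\beta_2}\Big|M_x-\tanh\Big(\beta\sum_kP_{xk}M_k\Big)\Big|\,d\beta\le K\sqrt r, \tag{15}$$

where $K$ depends only on $\beta_1$ and $\beta_2$.

Work in a finite $\Omega\ni x$ with plus boundary condition, so that the magnetizations satisfy $\mu_k\ge m_0$. Put $f_k=\mathrm{Cov}(\sigma_x,\sigma_k)/\mu_k$. Then $0\le f\le1/m_0$, and $f$ vanishes outside $\Omega$.

For two independent copies $\sigma,\sigma'$, Ginibre's inequality [22] says that $(\sigma_x-\sigma_x')(\sigma_k+\sigma_k')(\sigma_l-\sigma_l')$ has non-negative mean. Expanding, and exchanging $k$ with $l$, gives an inequality of Lebowitz [23]:

$$\mathrm{Cov}(\sigma_x,\sigma_k\sigma_l)\ge\mu_k\mu_l\,|f_k-f_l| .$$

Summing over pairs,

$$\frac{d\mu_x}{d\beta}\ge m_0^3\sum_{\{k,l\}}P_{kl}(f_k-f_l)^2=m_0^3\,f\cdot\Gamma^{-1}f .$$

With $P_x$ restricted to $\Omega$, we have $P_x\cdot\Gamma P_x=\Gamma_{xx}-1\le r/(1-r)$. Cauchy–Schwarz and $0\le\mu_x\le1$ now give

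$$\int_{\beta_1}^{\beta_2}(P_x\cdot f)^2\,d\beta\le\frac{r}{(1-r)\,m_0^3}. \tag{16}$$

Let $H=\beta\sum_kP_{xk}\sigma_k$, so that $|H|\le\beta$ and $\mu_x=\langle\tanh H\rangle$. Then

$$\frac{\mathrm{Var}\,H}{\cosh^2\beta}\le\mathrm{Cov}(\tanh H,H)=\mathrm{Cov}(\sigma_x,H)\le\beta\,P_x\cdot f .$$

Taylor's theorem gives $|\mu_x-\tanh\langle H\rangle|\le\mathrm{Var}\,H$. With (16) and Cauchy–Schwarz in $\beta$, this proves (15) in $\Omega$. Dominated convergence extends it to infinite volume.

Let $M_-$ and $M_+$ be the infimum and supremum of $M_x$ over $x$, and put $\varepsilon=r^{1/4}$. For each $x$, every interval $[\beta,\beta+\varepsilon]\subseteq[\beta_1,\beta_2]$ contains a point where the integrand in (15) is at most $K\varepsilon$. By monotonicity in $\beta$,

$$\begin{aligned}
M_-(\beta+\varepsilon)&\ge\tanh\big(\beta M_-(\beta)\big)-K\varepsilon,\\
M_+(\beta)&\le\tanh\big((\beta+\varepsilon)M_+(\beta+\varepsilon)\big)+K\varepsilon .
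\end{aligned}$$

Fix $\beta\in(\beta_1,\beta_2)$, and let $\tau^j$ be the $j$th iterate of $y\mapsto\tanh\beta y$. Apply each inequality $j$ times along any sequence of kernels with $r\to0$. This gives

$$\tau^j(m_0)\le\liminf M_-(\beta)\le\limsup M_+(\beta)\le\tau^j(1).$$

Both ends tend to $M_{\rm CW}(\beta)$ as $j\to\infty$, so $M_\pm\to M_{\rm CW}$ at every $\beta>1$. The functions $M_\pm$ are increasing with values in $[0,1]$. The limit is continuous, vanishes on $[0,1]$ and tends to $1$ at infinity. Hence the convergence is uniform in $\beta$. ∎

*Proof of Theorem 3.* For $\beta<1$, the mean-field inequalities used above bound each sum over $b$ by $1/(1-\beta)$.

Let $\beta>1$. The mean hitting time of $i$ from a uniform start is $n$ times the $i$th diagonal entry of the pseudoinverse of $I-P$ [24]. These entries are therefore at most $1+o(1)$. Fix a small $\delta>0$, and set

$$\beta_0=\frac1{1-2\delta^2},\qquad\varepsilon=\frac1{\delta^2n},\qquad\Gamma=\big(\beta_0(I-P)+\varepsilon I\big)^{-1}.$$

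The entries of $\Gamma$ are non-negative, with average $\delta^2$. Separating the constant eigenvector gives $\Gamma_{ii}\le\delta^2+(1+o(1))/\beta_0$, which is at most $1$ for large $n$.

Put $\ell_i=\sqrt{\Gamma_{ii}}$. Then $\chi_{ij}=\Gamma_{ij}/(\ell_i\ell_j)\ge\Gamma_{ij}$ solves (1) for the couplings $\beta_0\ell_i\ell_jP_{ij}\le\beta_0P_{ij}$, and $1+\lambda_i\le\beta_0+\varepsilon$. For large $n$, Theorem 1 thus applies with $\rho=3\delta^2$.

Choose $\delta$ so small that $(1+c\sqrt\rho)\beta_0$ and $(1+6\rho^{1/3})\beta_0$ are both below $\beta$. The two averages in the theorem are then at least $\delta^2$ and $\rho^{1/6}\delta^2$ respectively. ∎

## III. Conclusion

It was suggested in [1] that the disagreement between beliefs and linear response measures the quality of a variational approximation. For NMF on ferromagnets, Theorem 1 makes this precise. The multipliers that remove the disagreement bound the temperature error of every estimated correlation, at all distances and through the critical point. A condition on the random walk alone then gives the mean-field critical point and magnetization.

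Several questions remain open. We do not claim that the exponents $1/2$ and $1/3$ are optimal. We expect, but have not proved, that the second inequality in (2) holds with no change of temperature. That would extend the bound $\beta_c\le1/(1-r)$ of [7] to all kernels, and would be the infinite-component analogue of the rotor–Ising comparison of Aizenman and Simon [25]. Theorem 2 requires transience, so it does not cover the two-dimensional cases of [9], [11], [12]. Finally, our argument uses the sign of the couplings throughout. It says nothing about frustrated models or about the constrained Bethe approximation.
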